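# On the Asymptotic CFAR Property and Optimal Loading of Diagonally Loaded Detectors: A Short Proof for Large Arrays in Gaussian Clutter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the two main conclusions of Zhou and Xie on the diagonally loaded adaptive matched filter: (1) a computable normalization makes its false alarm rate asymptotically constant, and (2) maximizing a computable criterion gives a detection probability that is asymptotically the best over all loading factors. The assumptions are theirs. The clutter is complex Gaussian, its covariance eigenvalues are bounded away from zero and infinity, the target is Swerling 0 or I, and the dimension $N$ and sample size $K$ satisfy $N/K\to c\in(0,1)$. Conditioning on the secondary data reduces the problem to three quadratic forms and one trace. We obtain the almost sure behavior of all four from a single exact integration by parts identity and its derivative. No Poincaré–Nash inequality, leave-one-out expansion, G-estimation or random matrix limit theorem is used. The limits hold uniformly over the loading range $[0,\infty]$. They therefore cover loading factors chosen from the secondary data, including the optimal adaptive detector, whose performance was stated without proof in the original paper.

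**Acronyms.** AMF: adaptive matched filter. CFAR: constant false alarm rate. DL: diagonally loaded. EL: expected likelihood. LDR: large dimensional regime. SCM: sample covariance matrix. SCMF: semi-clairvoyant matched filter.

## I. Introduction

### A. Background and Related Works

An adaptive radar detector learns the clutter covariance from $K$ target-free snapshots of dimension $N$. The AMF does so with the SCM. It is exactly CFAR, but it loses several decibels when $K$ is comparable to $N$ [2], [3]. Adding a multiple $\lambda I$ of the identity to the SCM recovers much of this loss, as in the EL detectors of Abramovich, Spencer and Gorokhov [4]. However, the false alarm probability $P_{\rm fa}$ then depends on the unknown covariance, and $\lambda$ has to be chosen.

Both problems become tractable in the LDR, where $N$ and $K$ grow proportionally. Mestre and Lagunas [5] found the asymptotic output signal-to-interference ratio of the DL beamformer and estimated the best loading factor. Kammoun, Couillet, Pascal and Alouini [6] designed a regularized normalized matched filter, with convergence uniform over loadings bounded away from zero. Robinson, Malinas and Hero [7] studied the conditional error rates of shrinkage AMFs.

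Zhou and Xie [1] treated the DL-AMF. They proposed a normalization that restores the CFAR property and a loading rule that maximizes the asymptotic detection probability $P_{\rm d}$. Up to parametrization and scale, their selection criterion is the one in [6, Proposition 4]. Their proof solves a differential equation for a characteristic function and controls its error by the Poincaré–Nash inequality. It also imports two lemmas of Rubio, Mestre and Hachem [8], a theorem of Mestre [9], and Girko's $G_2$ and $G_{25}$ estimators [10].

There are other routes to the underlying resolvent limits. Benaych-Georges [11] gave a short proof of a related trace formula from Stein's formula and Gaussian concentration. Stark and Dörnemann [12] recently treated one and two resolvents by leave-one-out averaging. Section V compares these routes with ours.

### B. Overview of Main Ideas and Contributions

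*1) Main idea for proving CFAR.* Let $R$ be the clutter covariance, $\hat R$ the SCM, $s$ the steering vector and $b$ the target amplitude. The DL filter $w=(\hat R+\lambda I)^{-1}s$ is independent of the cell under test. Its output is therefore exactly

$$\hat\alpha=b\,\hat\beta+\sqrt v\,g,\qquad \hat\beta=w^Hs,\quad v=w^HRw, \tag{1}$$

where $g$ is standard complex Gaussian. This observation is classical [2], [7], and it makes a central limit theorem unnecessary.

The real work is to evaluate $\hat\beta$, $v$ and the observable quantity $w^H\hat Rw$. For an explicit statistic $\hat\delta$, Gaussian integration by parts gives

$$\mathbb E\big[(\hat\delta R+\lambda I)(\hat R+\lambda I)^{-1}\big]=I. \tag{2}$$

We prove (2) with an arbitrary weight inside the expectation and an arbitrary positive definite loading matrix. A cubic weight shows that (2) holds approximately for the sample itself. Differentiating in the loading matrix gives a second such relation. A few lines of algebra solve the two relations and yield every required limit.

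*2) Main idea for proving optimality.* After rescaling, all quantities are Lipschitz in $\lambda/(1+\lambda)\in[0,1]$. Pointwise convergence is then uniform, so a maximizer of the estimated criterion nearly maximizes the true one.

The individual devices have precedents. Bounding a moment of a residual by integrating by parts against its own powers is the recursive moment method of He, Knowles and Rosenthal [13] and of Lee and Schnelli [14]. Obtaining products of resolvents by differentiation is familiar from ridge regression [15]; see also the account of Louart's work in [12, Section 1.1]. Equicontinuity in the regularization parameter is used in [15].

*3) Contributions.*

- **One identity for all the limits.** We differentiate the weighted identity at finite $N$. One fourth moment estimate then handles fluctuation and bias together, for one and for two resolvents.
- **The full result of [1].** Theorems 1–10 of [1] all follow under the original assumptions, with almost sure convergence wherever it is claimed there (Table I).
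- **Data-dependent loading.** Convergence at each fixed $\lambda$ does not by itself allow an estimated $\lambda$ to be substituted. We supply the required uniformity, including both endpoints.

**TABLE I.** Where the results of [1] are proved

| Result in [1] | Argument in [1] | Here |
|---|---|---|
| Theorem 2: limit of $\hat\beta$ | Quoted from [9] | Theorem 1 |
| Theorems 7, 9: consistent estimators | G-estimators and their derivatives | Theorem 1 |
| Theorems 1, 3, 4: law of $\hat\alpha$ | Characteristic function, Poincaré–Nash, [8] | Theorem 2 |
| Theorems 5, 6, Sections III-B, III-C: CFAR | Deduced from the above | Theorem 3 |
| Theorems 8, 10: optimality | Proofs omitted | Theorem 4 |

### C. Organization and Notations

*Organization:* Section II analyzes the DL filter. Sections III and IV deduce the CFAR property and optimality. Section V compares proofs, and Section VI concludes. The two appendices prove Theorem 1.

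*Notations:* We write $c_N=N/K$ and $\langle B\rangle=K^{-1}\operatorname{tr}B$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The symbol $\preceq$ is the semidefinite order, $\mathcal{CN}$ is the circular complex Gaussian law, and $o_P(1)$ is a term tending to zero in probability. Constants $C$ do not depend on $N$ and may change from line to line.

## II. Asymptotic Behavior of the DL Filter under LDR

We work under the assumptions of [1].

- (A1) $N\to\infty$ and $K=K(N)$ satisfies $c_N\to c\in(0,1)$.
- (A2) The secondary data $y_1,\dots,y_K$ are independent $\mathcal{CN}(0,R)$ vectors, with $C_{\min}I\preceq R\preceq C_{\max}I$ for fixed positive constants.
- (A3) The primary data vector is $y_0=bs+c_0$. Here $s$ is a deterministic unit vector, and $c_0\sim\mathcal{CN}(0,R)$ is independent of the secondary data.
- (A4) Under $H_0$, $b=0$. Under $H_1$, $b$ is either a fixed complex number (Swerling 0) or a $\mathcal{CN}(0,\sigma_t^2)$ variable independent of all the clutter (Swerling I).

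Discarding finitely many $N$, we assume $c_N\le\bar c<1$. Since $R$ and $s$ vary with $N$, the deterministic approximations need not converge. The limits in [1] are accordingly understood as differences tending to zero.

### A. Limits of the Quadratic Forms

The SCM $\hat R=K^{-1}\sum_{k=1}^K y_ky_k^H$ is almost surely invertible. For $\lambda\ge0$, set

$$w=(\hat R+\lambda I)^{-1}s,\qquad \hat\alpha=w^Hy_0,\qquad \hat\beta=w^Hs,\qquad v=w^HRw. \tag{3}$$

The estimators of [1] are

$$\hat\delta=1-c_N+\lambda\langle(\hat R+\lambda I)^{-1}\rangle,\qquad \hat\mu_0=\frac{w^H\hat Rw}{\hat\delta^2},\qquad \hat\kappa=\frac{\hat\beta^2}{\hat\mu_0}. \tag{4}$$

For their deterministic counterparts, put $u=R^{-1/2}s$ and define $\delta>0$, $E$ and $\gamma$ by

$$E=(\delta I+\lambda R^{-1})^{-1},\qquad \delta\,(1+\langle E\rangle)=1,\qquad \gamma=\delta^2\langle E^2\rangle. \tag{5}$$

Then set

$$\tilde\beta=u^HEu,\qquad \mu_0=\frac{u^HE^2u}{1-\gamma},\qquad \kappa=\frac{\tilde\beta^2}{\mu_0}. \tag{6}$$

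Our $\kappa$ is the $\underline\kappa$ of [1]. Thus the products $S_0\kappa$ and $S_1\kappa$ of that paper are our $|b|^2\kappa$ and $\sigma_t^2\kappa$.

Since $\delta E=I-\lambda(\delta R+\lambda I)^{-1}$, the equation for $\delta$ is equivalent to

$$\delta=1-c_N+\lambda\langle(\delta R+\lambda I)^{-1}\rangle. \tag{7}$$

The right side is continuous and nonincreasing in $\delta>0$, with values in $[1-c_N,1]$. There is therefore exactly one positive root, and it lies in this interval. Also, $0\preceq\delta E\preceq I$ gives $0\le\gamma\le c_N$.

Multiplying $w$ and $\tilde\beta$ by $1+\lambda$, and $\mu_0$ by $(1+\lambda)^2$, leaves $\kappa$, $\hat\kappa$, $\hat\alpha/\sqrt{\mu_0}$ and the ratios in (8) below unchanged. After this rescaling, everything extends continuously to $\lambda=\infty$, where $w=s$; see (24). We include this value throughout.

**Theorem 1.** *Under (A1)–(A3), almost surely,*

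$$\sup_{\lambda\in[0,\infty]}\left(\Big|\frac{\hat\beta}{\tilde\beta}-1\Big|+\Big|\frac{v}{\mu_0}-1\Big|+\Big|\frac{\hat\mu_0}{\mu_0}-1\Big|\right)\longrightarrow0. \tag{8}$$

*The quantities $(1+\lambda)\tilde\beta$, $(1+\lambda)^2\mu_0$ and $\kappa$ lie between positive constants independent of $N$ and $\lambda$. In particular, $\hat\beta-\tilde\beta$, $\hat\mu_0-\mu_0$ and $\hat\kappa-\kappa$ tend to zero almost surely, uniformly in $\lambda$.*

*Proof:* See Appendix A for fixed $\lambda$ and Appendix B for the bounds and the uniformity. ∎

### B. Asymptotic $P_{\rm fa}$ and $P_{\rm d}$

For $k,\tau\ge0$ and $g\sim\mathcal{CN}(0,1)$ independent of $b$, define

$$\Pi(k,\tau)=\mathbb P\big(|b\sqrt k+g|^2>\tau\big)=
\begin{cases}
e^{-\tau}, & H_0,\\
Q_1\big(\sqrt{2|b|^2k},\sqrt{2\tau}\big), & \text{Swerling 0},\\
\exp\big(-\tau/(1+\sigma_t^2k)\big), & \text{Swerling I}.
\end{cases} \tag{9}$$

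Here $Q_1$ is the Marcum function, which is nondecreasing in its first argument [17]. Hence $\Pi$ is continuous and nondecreasing in $k$.

A *loading rule* is a measurable function $\hat\lambda$ of the secondary data with values in $[0,\infty]$. It may depend on $N$, $R$ and $s$, and it may be deterministic.

**Theorem 2.** *Assume (A1)–(A4), and evaluate all quantities at any loading rule. There is a variable $g\sim\mathcal{CN}(0,1)$, independent of $b$ and the secondary data, such that*

$$\hat\alpha/\sqrt{\mu_0}=b\sqrt\kappa+g+o_P(1). \tag{10}$$

*If $n>0$ is any random variable with $n/\mu_0\to1$ in probability, then*

$$\sup_{\tau\ge0}\Big|\mathbb P\big(|\hat\alpha|^2/n>\tau\big)-\mathbb E\,\Pi(\kappa,\tau)\Big|\longrightarrow0. \tag{11}$$

*Proof:* Given $b$ and the secondary data, $w$ is a fixed nonzero vector, so $g=w^Hc_0/\sqrt v$ has law $\mathcal{CN}(0,1)$. This proves the independence and (1). Thus

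$$\frac{\hat\alpha}{\sqrt{\mu_0}}=b\sqrt\kappa\,\frac{\hat\beta}{\tilde\beta}+g\sqrt{\frac v{\mu_0}},$$

and Theorem 1 gives (10).

It follows that $|\hat\alpha|^2/n=\zeta+o_P(1)$, where $\zeta=|b\sqrt\kappa+g|^2$ satisfies $\mathbb P(\zeta>\tau)=\mathbb E\,\Pi(\kappa,\tau)$. The planar density of $g$ is at most $1/\pi$, so the density of $\zeta$ is at most $1$. The supremum in (11) is therefore at most $\varepsilon+o(1)$ for each $\varepsilon>0$. ∎

### C. Discussions

**Remark 1.** Fix a finite $\lambda$. Under $H_0$ and for a Swerling 0 target, (10) says that $(\hat\alpha-b\tilde\beta)/\sqrt{\mu_0}$ tends in law to $\mathcal{CN}(0,1)$. For a Swerling I target, it gives the same limit for $\hat\alpha/(\mu_0+\sigma_t^2\tilde\beta^2)^{1/2}$. These are Theorems 1, 3 and 4 of [1], now with joint convergence of the real and imaginary parts.

Those theorems also describe the two parts as uncorrelated. For $\lambda>0$, (1) shows that this is exact under $H_0$ and for Swerling I. For Swerling 0, their covariance is $\operatorname{Re}(b)\operatorname{Im}(b)\operatorname{Var}(\hat\beta)$, which tends to zero by bounded convergence. In that case the assertion must be read asymptotically.

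**Remark 2.** For fixed finite $\lambda$, take $n=\hat\beta\mu_0/\tilde\beta$ in (11). The DL-AMF statistic $|\hat\alpha|^2/\hat\beta$ then exceeds $\tau$ with probability $\Pi(\kappa,\tau\tilde\beta/\mu_0)+o(1)$. Any other normalizer whose ratio to a deterministic sequence tends to one in probability is handled in the same way. Each gives the asymptotic operating characteristic $P_{\rm d}=\Pi(\kappa,-\log P_{\rm fa})$. This recovers Propositions 1 and 2 of [1].

## III. CFAR Property of the Semi-Clairvoyant and Adaptive Detectors

The CFAR-DL-SCMF and the CFAR-DL-AMF of [1] are, respectively,

$$\frac{|\hat\alpha|^2}{\mu_0}\mathop{\gtrless}_{H_0}^{H_1}\tau\qquad\text{and}\qquad\frac{|\hat\alpha|^2}{\hat\mu_0}\mathop{\gtrless}_{H_0}^{H_1}\tau. \tag{12}$$

Only the second can be computed without knowing $R$.

**Theorem 3.** *Assume (A1)–(A4). For any loading rule $\hat\lambda$, both detectors in (12) satisfy, uniformly in $\tau\ge0$,*

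$$P_{\rm fa}=e^{-\tau}+o(1),\qquad P_{\rm d}=\mathbb E\,\Pi\big(\kappa(\hat\lambda),\tau\big)+o(1). \tag{13}$$

*For a deterministic loading factor, the expectation can be dropped.*

*Proof:* Apply (11) with $n=\mu_0$ and with $n=\hat\mu_0$. The latter is allowed by (8). ∎

**Remark 3.** The limit of $P_{\rm fa}$ involves none of $R$, $s$ and $\hat\lambda$. The EL loading factor is computed from the secondary data, so the theorem also covers the CFAR-EL-AMF of [1, Section III-C].

## IV. Optimal Loading of the Semi-Clairvoyant and Adaptive Detectors

The functions $\kappa$ and $\hat\kappa$ are continuous on the compact interval $[0,\infty]$. Let $\lambda_{\rm opt}$ maximize $\kappa$, and let $\hat\lambda_{\rm opt}$ be any measurable maximizer of $\hat\kappa$, such as the smallest. The opt-CFAR-DL-SCMF is the first detector in (12) at $\lambda_{\rm opt}$. The opt-CFAR-DL-AMF is the second at $\hat\lambda_{\rm opt}$.

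**Theorem 4.** *Assume (A1)–(A4). Then $\kappa(\hat\lambda_{\rm opt})-\kappa(\lambda_{\rm opt})\to0$ almost surely. For each $\tau\ge0$, both the opt-CFAR-DL-SCMF and the opt-CFAR-DL-AMF satisfy*

$$P_{\rm fa}=e^{-\tau}+o(1),\qquad P_{\rm d}=\Pi\big(\kappa(\lambda_{\rm opt}),\tau\big)+o(1). \tag{14}$$

*With any other loading rule, the detectors in (12) have the same limiting $P_{\rm fa}$ and satisfy $P_{\rm d}\le\Pi(\kappa(\lambda_{\rm opt}),\tau)+o(1)$.*

*Proof:* Since $\hat\kappa(\hat\lambda_{\rm opt})\ge\hat\kappa(\lambda_{\rm opt})$, Theorem 1 gives

$$0\le\kappa(\lambda_{\rm opt})-\kappa(\hat\lambda_{\rm opt})\le2\sup_\lambda|\hat\kappa-\kappa|\longrightarrow0\quad\text{almost surely.}$$

The function $\Pi(\cdot,\tau)$ is bounded, and it is uniformly continuous on bounded intervals. Hence (13) and bounded convergence give (14). The last assertion follows from (13) and the monotonicity of $\Pi$ in $k$. ∎

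**Remark 4.** With $\tau=-\log P_{\rm fa,pre}$ for a preassigned false alarm probability, (14) is Theorems 8 and 10 of [1]. As there, optimality is within the DL family.

**Remark 5.** The endpoint $\lambda=\infty$ is needed for a maximizer to exist in general. If $R=I$, then $\kappa=1-\gamma<1$ for all finite $\lambda$, whereas $\kappa(\infty)=1$. Uniqueness of the maximizer is not needed, and we do not assert that $\hat\lambda_{\rm opt}-\lambda_{\rm opt}\to0$ in general. That convergence follows from Theorem 4 when $\lambda_{\rm opt}$ is finite and, for each $\varepsilon>0$, the gap $\kappa(\lambda_{\rm opt})-\sup_{|\lambda-\lambda_{\rm opt}|\ge\varepsilon}\kappa(\lambda)$ stays bounded away from zero.

## V. Comparisons with Existing Proofs

One could shorten [1] by combining (1) with published resolvent limits, but this moves the work into the quoted theorems. The relevant comparison is therefore between their proofs and Appendix A.

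### A. Comparison with the Gaussian Method

The method of [8] and [11] uses two tools. Integration by parts gives relations between expectations. A variance or concentration inequality is then used to factor products and to return from expectations to samples. The short argument in [11] yields one relation between normalized traces, in probability. It does not treat the quadratic forms needed here.

In Appendix A, no expectation of a product is factored and no concentration inequality is used. The weighted identity controls the sample directly. Moreover, we differentiate an exact formula, so no limit has to be exchanged with a derivative.

### B. Comparison with the Leave-One-Out Method

The proof in [12] first approximates the scalar Stieltjes transform, treating its fluctuation and bias separately. It then uses Sherman–Morrison expansions and averaging bounds for dependent quadratic forms, involving one or two resolvents.

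Here the scalar limit follows from the matrix residual in one line, by positivity. The same fourth moment estimate serves for one and two resolvents.

These longer arguments prove more in other directions: [8] obtains fluctuations, and [12] allows non-Gaussian data. The detection theorems of [1] require neither.

## VI. Conclusion and Future Work

Under (A1)–(A4), the asymptotic CFAR property and optimal loading of the DL detectors follow from conditioning, one integration by parts identity, and equicontinuity. The argument covers every loading factor selected from the secondary data.

Two questions raised in [1] are not settled here: the uniqueness of the optimal loading factor, and the extension to compound Gaussian clutter.

## Appendix A. Proof of Theorem 1 for a Fixed Loading Factor

Fix $\lambda\in(0,\infty)$. Constants in this appendix may depend on $\lambda$. Put

$$X=K^{-1/2}R^{-1/2}[y_1,\dots,y_K],\qquad W=XX^H,\qquad A=\lambda R^{-1},\qquad Q=(W+A)^{-1}.$$

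The entries of $X$ are independent $\mathcal{CN}(0,1/K)$ variables. The norms of $A$, $A^{-1}$, $E=(\delta I+A)^{-1}$ and $u$ are bounded. Since $w=R^{-1/2}Qu$, we have

$$\begin{gathered}
\hat\beta=u^HQu,\qquad v=u^HQ^2u,\qquad \hat\mu_0=u^HQWQu/\hat\delta^2,\\
\hat\delta=1-c_N+\langle AQ\rangle=1-\langle WQ\rangle.
\end{gathered} \tag{15}$$

Also, $QWQ=Q-QAQ\preceq Q\preceq A^{-1}$ and $dQ=-Q(dX\,X^H+X\,dX^H)Q$. Thus, for every $X$,

$$\|Q\|\le C,\qquad\|X^HQ\|\le C,\qquad\|dQ\|\le C\|dX\|_F. \tag{16}$$

Write $Z\simeq Z'$ if $\operatorname{tr}[D(Z-Z')]\to0$ almost surely for every deterministic sequence $D$ with bounded trace norm. We use three immediate properties.

- The relation is preserved by sums, and by multiplication by bounded deterministic matrices or bounded random scalars.
- A bounded matrix times a scalar tending to zero almost surely is $\simeq0$.
- If $Z\simeq0$, then $u^HZu\to0$ and $\langle Z\rangle\to0$ almost surely. To see this, take $D=uu^H$ and $D=I/K$.

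Define the residual

$$M=WQ-\hat\delta Q=I-(A+\hat\delta I)Q. \tag{17}$$

When $A$ moves in a Hermitian direction $B$, the derivative of $Q$ is $-QBQ$, and that of $\hat\delta=1-\langle WQ\rangle$ is $\langle BQWQ\rangle$. The derivative of $M$ is therefore

$$M_B=(A+\hat\delta I)QBQ-\big(B+\langle BQWQ\rangle I\big)Q. \tag{18}$$

**Lemma 1.** *We have $M\simeq0$, and $M_B\simeq0$ for $B=A$ and $B=I$.*

*Proof:* Gaussian integration by parts states that $\mathbb E[X_{ij}f]=K^{-1}\mathbb E[\partial f/\partial\bar X_{ij}]$ for every $C^1$ function $f$ with polynomially bounded derivatives. From $\partial Q/\partial\bar X_{ij}=-QXe_je_i^TQ$, where $e_i,e_j$ are coordinate vectors, we get

$$\frac1K\sum_{j}\frac{\partial(X^HQ)_{jl}}{\partial\bar X_{ij}}=\frac1K\sum_j\big(1-(X^HQX)_{jj}\big)Q_{il}=\hat\delta\,Q_{il}.$$

Let $\phi(X)$ be a bounded complex $C^1$ function with bounded derivatives, and let $\nabla\phi$ be the $N\times K$ matrix $(\partial\phi/\partial\bar X_{ij})$. Take $f=\phi\,(X^HQ)_{jl}$ and sum over $j$. This gives

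$$\mathbb E[\phi M]=K^{-1}\,\mathbb E[\nabla\phi\;X^HQ]. \tag{19}$$

The identity holds for every positive definite $A$. Differentiate it in the direction $B$, keeping $\phi$ fixed. The bounds (16) justify differentiation under the expectation, so

$$\mathbb E[\phi M_B]=-K^{-1}\,\mathbb E[\nabla\phi\;X^HQBQ]. \tag{20}$$

Now let $Z$ be $M$ or $M_B$, and let $F=\operatorname{tr}(DZ)$ with $D$ deterministic and $\|D\|_1\le1$. By (16), (19) and (20),

$$|\mathbb E[\phi F]|\le CK^{-1}\,\mathbb E\|\nabla\phi\|_F.$$

Substituting $\hat\delta=1-c_N+\langle AQ\rangle$ and $QWQ=Q-QAQ$ makes $Z$ a fixed polynomial in $c_N$, $Q$, $A$, $B$ and normalized traces of their products. Since $|\langle\cdot\rangle|\le\|\cdot\|$, the product rule and (16) give $|F|\le C$ and $|dF|\le C\|dX\|_F$.

We may therefore choose $\phi=\bar F|F|^2$, for which $\|\nabla\phi\|_F\le C|F|^2$. Then

$$\mathbb E|F|^4\le CK^{-1}\,\mathbb E|F|^2\le CK^{-1}\big(\mathbb E|F|^4\big)^{1/2}.$$

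Hence $\mathbb E|F|^4\le CK^{-2}$. This is summable over $N$, so $F\to0$ almost surely. ∎

The rest of this appendix is algebra, and all limits in it are almost sure.

**Lemma 2.** *We have $\hat\delta-\delta\to0$ and*

$$Q\simeq E,\qquad QWQ\simeq\frac{\delta^2E^2}{1-\gamma},\qquad Q^2\simeq\frac{E^2}{1-\gamma}. \tag{21}$$

*Proof:* Multiplying (17) on the left by $E$ gives

$$EM=E-Q-(\hat\delta-\delta)EQ. \tag{22}$$

By (7) and (15), $\langle A(Q-E)\rangle=\hat\delta-\delta$. Multiplying (22) by $A$ and taking the normalized trace therefore gives

$$(\hat\delta-\delta)\big(1+\langle AEQ\rangle\big)=-\langle AEM\rangle\longrightarrow0.$$

Both $AE$ and $Q$ are positive definite, so $\langle AEQ\rangle\ge0$. Thus $\hat\delta-\delta\to0$, and (22) yields $Q\simeq E$.

Insert these two facts into $M_B\simeq0$ and multiply on the left by $E$:

$$QBQ\simeq EBE+\langle BQWQ\rangle E^2. \tag{23}$$

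First take $B=A$. Since $E-EAE=\delta E^2$,

$$QWQ=Q-QAQ\simeq qE^2,\qquad\text{where } q=\delta-\langle AQWQ\rangle.$$

Multiplying by $A$ and taking the normalized trace gives $\delta-q=q\langle AE^2\rangle+o(1)$. By (5),

$$1\le1+\langle AE^2\rangle=1+\langle E\rangle-\delta\langle E^2\rangle=\frac{1-\gamma}{\delta}.$$

Hence $q=\delta^2/(1-\gamma)+o(1)$, which proves the second relation in (21).

In particular, $\langle QWQ\rangle=\gamma/(1-\gamma)+o(1)$. Taking $B=I$ in (23) now proves the third. ∎

By (15) and Lemma 2, together with $\delta\ge1-\bar c$, the differences $\hat\beta-\tilde\beta$, $v-\mu_0$ and $\hat\mu_0-\mu_0$ tend to zero almost surely for each fixed $\lambda\in(0,\infty)$.

## Appendix B. Proof of the Uniformity in Theorem 1

To include the endpoints $\lambda=0$ and $\lambda=\infty$, we need a crude bound on the spectrum of $W$. We give the standard net argument (compare [16]) for completeness.

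**Lemma 3.** *There is an $\varepsilon>0$ such that, almost surely, $\varepsilon^2I\preceq W\preceq36I$ for all large $N$.*

*Proof:* For a unit vector $z$, $\|X^Hz\|^2$ is the mean of $K$ independent standard exponential variables. By Chernoff's bound, it exceeds a level $t>1$, or falls below a level $t<1$, with probability at most $(te^{1-t})^K$. By comparison of volumes, the unit sphere of $\mathbb C^N$ has an $r$-net with at most $(3/r)^{2N}$ points for $0<r\le1$.

Take $r=1/2$ and $t=9$. Then $\|X\|\le6$, except with probability at most $36^N(9e^{-8})^K\le2^{-K}$.

Next take $r=\varepsilon$ and $t=49\varepsilon^2$. Then $\|X^Hz\|\ge7\varepsilon$ on the net, except with probability at most $(441e\,\varepsilon^{2(1-\bar c)})^K$. This is at most $2^{-K}$ for small $\varepsilon$.

When both bounds hold, $\|X^Hz\|\ge7\varepsilon-6\varepsilon=\varepsilon$ for every unit $z$. The Borel–Cantelli lemma finishes the proof. ∎

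Put $\theta=\lambda/(1+\lambda)\in[0,1]$ and

$$G=\big((1-\theta)\hat R+\theta I\big)^{-1},\qquad T=\big((1-\theta)\delta R+\theta I\big)^{-1}.$$

After the rescaling described in Section II-A,

$$\begin{gathered}
w=Gs,\qquad\hat\delta=1-c_N+\theta\langle G\rangle,\qquad\delta=1-c_N+\theta\langle T\rangle,\\
\tilde\beta=s^HTs,\qquad\gamma=\langle(I-\theta T)^2\rangle,\qquad\mu_0=\frac{s^HTRTs}{1-\gamma}.
\end{gathered} \tag{24}$$

These formulas also define the values at $\theta=1$.

*Bounds.* We have $\delta,\hat\delta,1-\gamma\in[1-\bar c,1]$. By (A2), the spectrum of $T$ lies in a fixed compact subinterval of $(0,\infty)$. By Lemma 3, so do those of $\hat R=R^{1/2}WR^{1/2}$ and $G$, almost surely for large $N$. Thus the rescaled $\tilde\beta$ and $\mu_0$, and eventually also $\hat\beta$, $v$ and $\hat\mu_0$, lie between positive constants. This proves the bounds asserted in Theorem 1.

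*Lipschitz continuity.* The derivative $dG/d\theta=G(\hat R-I)G$ is bounded. Write the equation for $\delta$ in (24) as $\delta=h(\theta,\delta)$. On $[0,1]\times[1-\bar c,1]$, the function $h$ is $C$-Lipschitz in its first argument and nonincreasing in its second. If $\delta(\theta)\ge\delta(\theta')$, then

$$0\le\delta(\theta)-\delta(\theta')\le h\big(\theta,\delta(\theta')\big)-h\big(\theta',\delta(\theta')\big)\le C|\theta-\theta'|.$$

Hence $\delta$, and therefore $T$, is Lipschitz in $\theta$. Almost surely for large $N$, the three ratios in (8) are consequently Lipschitz on $[0,1]$, with a constant independent of $N$.

*Conclusion.* By Appendix A, almost surely, these ratios tend to $1$ at every rational $\theta\in(0,1)$. Each point of $[0,1]$ is within $1/m$ of one of the points $1/m,\dots,(m-1)/m$. The upper limit of the supremum in (8) is therefore at most $C/m$ for every $m\ge2$. This proves Theorem 1. ∎

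## References

[1] J. Zhou and J. Xie, "On the asymptotic performance of diagonally loaded detectors for large arrays: To achieve CFAR and optimality," arXiv:2512.15290, 2025.

[2] I. S. Reed, J. D. Mallett, and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 10, no. 6, 1974.

[3] F. C. Robey, D. R. Fuhrmann, E. J. Kelly, and R. Nitzberg, "A CFAR adaptive matched filter detector," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 28, no. 1, 1992.

[4] Y. I. Abramovich, N. K. Spencer, and A. Y. Gorokhov, "Modified GLRT and AMF framework for adaptive detectors," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 43, no. 3, 2007.

[5] X. Mestre and M. A. Lagunas, "Finite sample size effect on minimum variance beamformers: Optimum diagonal loading factor for large arrays," *IEEE Trans. Signal Process.*, vol. 54, no. 1, 2006.

[6] A. Kammoun, R. Couillet, F. Pascal, and M.-S. Alouini, "Optimal design of the adaptive normalized matched filter detector," arXiv:1501.06027, 2015.

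[7] B. D. Robinson, R. Malinas, and A. O. Hero III, "Space-time adaptive detection at low sample support," arXiv:2010.03388, 2020.

[8] F. Rubio, X. Mestre, and W. Hachem, "A CLT on the SNR of diagonally loaded MVDR filters," arXiv:1207.6313, 2012.

[9] X. Mestre, "On the asymptotic behavior of the sample estimates of eigenvalues and eigenvectors of covariance matrices," *IEEE Trans. Signal Process.*, vol. 56, no. 11, 2008.

[10] V. L. Girko, *Statistical Analysis of Observations of Increasing Dimension*. Kluwer, 1995.

[11] F. Benaych-Georges, "A short proof of Ledoit-Péché's RIE formula for covariance matrices," arXiv:2201.05690, 2022.

[12] T. Stark and N. Dörnemann, "Quantitative resolvent calculus for sample covariance matrices," arXiv:2610.33087, 2026.

[13] Y. He, A. Knowles, and R. Rosenthal, "Isotropic self-consistent equations for mean-field random matrices," arXiv:1611.05364, 2016.

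[14] J. O. Lee and K. Schnelli, "Local law and Tracy–Widom limit for sparse random matrices," *Probab. Theory Related Fields*, vol. 171, 2018.

[15] T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani, "Surprises in high-dimensional ridgeless least squares interpolation," arXiv:1903.08560, 2019.

[16] A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann, "Smallest singular value of random matrices and geometry of random polytopes," *Adv. Math.*, vol. 195, 2005.

[17] Y. Sun, Á. Baricz, and S. Zhou, "On the monotonicity, log-concavity, and tight bounds of the generalized Marcum and Nuttall Q-functions," *IEEE Trans. Inf. Theory*, vol. 56, no. 3, 2010.
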